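# Distribution-free matching pursuit: the transition phase occurs for all i.i.d. data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear rate of matching pursuit on a least-squares problem is governed by the inradius of its dictionary. Moucer, Taylor and Bach observed that the method slows down when the number of features $d$ approaches the number of samples $n$, on Gaussian data as well as on real data and random features. We ask whether some data distribution avoids this transition, and prove that none does. If a full-rank data matrix has i.i.d. rows or i.i.d. columns, then near the threshold its rate is at most of order $(|d-n|+1)^2/n^3$, with exponential tails. No moment, isotropy or small-ball condition is needed, and Gaussian data attain the bound. We deduce iteration lower bounds for (regularized) matching pursuit, for both worst-case and noisy labels.

## 1 Introduction

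Linear regression and the LASSO correspond to the cases $\lambda=0$ and $\lambda>0$ of the problem
$$\min_{\alpha\in\mathbb R^d}\ F(\alpha)+\lambda\|\alpha\|_1,\qquad F(\alpha)=\frac1{2n}\|P\alpha-y\|_2^2. \tag{1}$$
The rows of $P\in\mathbb R^{n\times d}$ are the samples, and its columns $P_{:,j}$ are the features, or atoms. For $\lambda=0$, matching pursuit (coordinate descent with the Gauss–Southwell rule) updates the coordinate whose partial derivative is largest in magnitude. Its step size is $1/L_1^F$, where $L_1^F=\frac1n\max_j\|P_{:,j}\|_2^2$.

The relevant geometry is that of the polytope $\mathcal P=\operatorname{conv}(\pm P_{:,j})$, with gauge $\gamma_{\mathcal P}(x)=\inf\{\|\alpha\|_1:P\alpha=x\}$. Its inradius within $\operatorname{Im}P$ and the associated rate are
$$r(P)=\min_{u\in\operatorname{Im}P,\ \|u\|_2=1}\|P^\top u\|_\infty,\qquad \varrho(P)=\frac{r(P)^2}{nL_1^F}.$$
In the notation of Moucer et al. (2024), $\varrho(P)=\mu^F_{1,L}/L_1^F$. With $F_\star=\min F$, matching pursuit satisfies
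$$F(\alpha_k)-F_\star\le(1-\varrho(P))^k\,(F(\alpha_0)-F_\star). \tag{2}$$

Moucer et al. estimate $\varrho(P)$ for subgaussian data when $d\ll n$ or $d\gg n$. Between these regimes, their experiments show a peak in the number of iterations at $d\approx n$, which they call a transition phase. The peak appears for Gaussian matrices, for gene expression data and for ReLU random features. The last two models have strongly dependent entries. Even for the first, their upper bounds on $\varrho(P)$ are of order $1/n$ near the threshold and do not detect the peak.

Being square does not by itself make a matrix slow, since an orthonormal basis has $\varrho=1/n$. Moreover, whoever designs random features is free to choose their law. This suggests the following question.

> *Is there a distribution of samples, or of features, for which matching pursuit avoids the transition phase, or at least suffers less than on Gaussian data?*

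We show that there is none, up to absolute constants. For every law, near the threshold,
$$\varrho(P)\lesssim\frac{(|d-n|+1)^2}{n^3}.$$
At $d=n$, matching pursuit thus needs at least of order $n^3$ iterations to divide the error by four for some labels, against order $n$ for an orthonormal basis.

This cannot be read off the singular values of $P$. The matrix $\operatorname{diag}(1,\dots,n)/\sqrt n$ has singular values of the same order as a square Gaussian matrix. Yet its inradius satisfies $r^{-2}=n\sum_{i\le n} i^{-2}$, so its rate is of order $n^{-2}$. The missing factor reflects slow directions that spread over many atoms, and we must construct such directions without knowing the law.

Our construction leaves out one block of the data at a time and considers the vectors orthogonal to the rest. Independence alone forces the subspaces obtained from different blocks to be partly aligned. Their contributions therefore add up coherently, while each data vector interacts with only one of them.

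### 1.1 Prior works

**Matching pursuit.** Linear convergence in finite dimension goes back to Mallat and Zhang (1993). Guarantees of the form (2) appear in Nutini et al. (2015), who also computed the diagonal case, and in Karimi et al. (2016) and Locatello et al. (2018). Klusowski and Siegel (2023) obtain sharp sublinear rates by constructing a worst-case dictionary. Our lower bounds hold for every law, including the most favorable one.

**Least singular values.** Upper bounds on the small singular values of square matrices were proved by Rudelson and Vershynin (2008) and Wei (2017). Tatarko (2018) and Polavarapu and Fernandez (2026) weakened the moment assumptions. All these works assume independent entries. Our conditioning on all but two blocks is a block version of the conditioning on all but two columns used by Rudelson and Vershynin.

**Distribution-free peaks.** For square matrices with i.i.d. rows, Gregoratti and Maran (2020) show that the expected condition number is infinite. The results closest in spirit to ours are those of Mourtada (2022) and Holzmüller (2021). They bound the expected trace of the inverse whitened Gram matrix from below by $\min(n,d)/(|d-n|+1)$, so that the double descent peak of the test error is universal. These are spectral bounds in expectation, whereas we need a high-probability bound in the $\ell_1$-geometry.

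**Random polytopes.** Carl and Pajor (1988) and Gluskin (1989) bound the inradius of an arbitrary polytope with few vertices. For $d\approx n$ this gives $\varrho\lesssim1/n$, which we improve by the factor $(|d-n|+1)^2/n^2$ for i.i.d. data. Inclusions in the opposite direction, for $d$ well above $n$, are studied by Gluskin (1989), Litvak et al. (2005) and Guédon et al. (2022).

### 1.2 Assumptions

**Random matrices.** We say that $P$ is *i.i.d.* if its rows are i.i.d. or if its columns are i.i.d. The first case is the usual sampling model. The second covers random features on a fixed dataset. The common law is arbitrary and may depend on $(n,d)$.

As in Moucer et al., only full-rank matrices are of interest. We set $r$, $\varrho$ and the widths defined below to zero for rank-deficient matrices, so that our bounds say nothing about them.

**Notation.** Throughout, $m=|d-n|$. The letters $c,C$ denote positive absolute constants whose values may change. For a matrix $B$, we write $\|B\|$ for the operator norm, $\|B\|_{\rm F}$ for the Frobenius norm, and $\|B\|_{2,1}$ for the sum of the Euclidean norms of its rows. The classical results we use are stated in Appendix A.

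## 2 A transition phase for every distribution

We bound the inradius together with its higher-order versions, which count slow directions. For $0\le t<\operatorname{rank}P$, define the width
$$r_t(P)=\max_{E}\ \min_{u\in E,\ \|u\|_2=1}\|P^\top u\|_\infty,$$
where $E$ ranges over the subspaces of $\operatorname{Im}P$ of codimension $t$. Then $r(P)=r_0(P)\le r_t(P)$.

**Theorem 1.** *Let $P\in\mathbb R^{n\times d}$ be i.i.d., and let $t$ be an integer with $m+1\le t\le10^{-4}n$. With probability at least $1-Ce^{-ct}$,*
$$r_t(P)\le C\,\frac{t\,\|P\|_{\rm F}}{n^2},\qquad\text{and consequently}\qquad\varrho(P)\le C\,\frac{t^2}{n^3}.$$

The second inequality follows from the first because $\|P\|_{\rm F}^2\le ndL_1^F$. We have not optimized the constants. The next three subsections give the ingredients of the proof, and Section 2.4 combines them.

### 2.1 Semidefinite certificates in the $\ell_1$-geometry

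To bound $r(P)$ from above, we need a long vector $u$ such that $P^\top u$ lies in the cube $[-1,1]^d$. The SDP relaxations of Moucer et al. replace points of the cube by matrices $V$ with $\operatorname{diag}(VV^\top)\le1$. When $P$ has a kernel, standard randomized rounding of such a matrix loses a logarithmic factor (Nemirovski et al., 1999). The next lemma avoids this loss when the certificate has enough large singular values.

**Lemma 2.** *Let $P$ have full rank, and let $M\ge1$ be an integer with $t+\dim\ker P\le M$. Let $U,V\in\mathbb R^{d\times q}$. Suppose that the rows of $V$ have norm at most one, and that $U^\top V$ has at least $2M$ singular values greater than or equal to $a>0$. Then*
$$r_t(P)\le\frac{9\,\|PU\|}{a\sqrt M}.$$

*Proof.* The proof compares volumes of zonotopes; see Appendix B. ∎

### 2.2 Vectors orthogonal to the data generalize

A vector orthogonal to the observed data is almost orthogonal to most fresh data. We need this fact in terms of the $\ell_1$-norm, without logarithms or moment assumptions. Set $\varepsilon_0=1/3000$.

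**Lemma 3.** *There is an absolute constant $C_1$ with the following property. Let $X,X_1,\dots,X_\ell$ be i.i.d. in $\mathbb R^p$, with $p/2\le\ell\le p$, and let $R>0$ satisfy $\mathbb P(\|X\|_2>R)\le\varepsilon_0$. With probability at least $1-Ce^{-cp}$ over $X_1,\dots,X_\ell$, every matrix $B$ such that $B^\top X_1=\dots=B^\top X_\ell=0$ satisfies*
$$\mathbb P_X\Big(\|B^\top X\|_2>\frac{C_1R}{p}\|B\|_{2,1}\Big)\le\frac1{100}.$$

*Proof.* See Appendix C. ∎

### 2.3 Leave-block-out subspaces are aligned

This is the main step. Let $X,X_1,\dots,X_N$ be i.i.d. with a density on $\mathbb R^p$. Fix a block size $b\ge1$ with $10|N-p|\le b\le N/4$. The orthogonal complement of $N-b$ of these vectors almost surely has dimension
$$q=p-N+b\in[0.9\,b,\ 1.1\,b].$$

To treat rows and columns together, we allow arbitrary coordinates on such subspaces. Suppose that each $q$-dimensional subspace $W\subset\mathbb R^p$ is assigned, measurably, two matrices $B_W\in\mathbb R^{p\times q}$ and $T_W\in\mathbb R^{q\times p}$ with
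$$\operatorname{Im}B_W=W,\qquad T_WB_W=I_q.$$
Thus $u=B_WT_Wu$ for all $u\in W$. Given $\theta>0$, call $W$ *tame* if $\mathbb P_X(\|B_W^\top X\|_2>\theta)\le1/100$.

**Lemma 4.** *Let $\delta$ be the probability that $\{X_1,\dots,X_{N-b}\}^\perp$ is not tame. With probability at least $1-2\delta-8e^{-b/15000}$, there exist a $q$-dimensional subspace $W_0$ and a matrix $Z\in\mathbb R^{p\times q}$ such that:*

1. *$\|Z^\top X_i\|_2\le30\theta$ for all $i\le N$;*
2. *$\sum_{i\le N} Z^\top X_iX_i^\top Z\preccurlyeq(30\theta)^2(N/b)\,I_q$;*
3. *$T_{W_0}Z$ has at least $b/400$ singular values greater than or equal to $N/(1000b)$.*

*Proof.* Take disjoint blocks of indices $J_0,\dots,J_K$ of size $b$, where $K=\lfloor N/b\rfloor-1\ge N/(2b)$. Let $X_{J_j}$ be the $p\times b$ matrix of block $j$, and set
$$W_j=\{X_i:i\notin J_j\}^\perp,\qquad T=T_{W_0}.$$
Call $j\ge1$ *successful* if $W_j$ contains a subspace $H_j$ of dimension at least $b/100$ on which
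$$\|X_{J_j}^\top u\|_2\le30\theta\,\|Tu\|_2. \tag{3}$$

**Step 1: two blocks.** Fix $j\ge1$ and condition on the vectors outside $J_0\cup J_j$. Their orthogonal complement $Y$ has dimension $q+b$. For a $p\times b$ matrix $A$, put $W(A)=Y\cap\ker A^\top$.

Let $\nu(A,A')$ be the largest dimension of a subspace of $W(A')$ on which the quadratic form
$$Q_A(u)=(30\theta)^2\|T_{W(A)}u\|_2^2-\|A^\top u\|_2^2$$
is nonnegative. Since $W_0=W(X_{J_j})$ and $W_j=W(X_{J_0})$, the index $j$ is successful exactly when $\nu(X_{J_j},X_{J_0})\ge b/100$.

Replacing one column of $A'$ changes $\nu(A,A')$ by at most one, because we can intersect an optimal subspace with the hyperplane orthogonal to the new column. Let $A,A'$ be independent blocks of $b$ copies of $X$, and let $\bar\nu(A)=\mathbb E[\nu(A,A')\mid A]$. By McDiarmid's inequality, for either sign,
$$\mathbb P\big(\pm(\nu(A,A')-\bar\nu(A))>b/100\big)\le e^{-b/5000}. \tag{4}$$

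**Step 2: three independent copies.** Call $A$ *bad* if $W(A)$ is tame and $\bar\nu(A)\le2b/100$. We claim that
$$\mathbb P(A\text{ is bad})^3\le12\,e^{-b/5000}. \tag{5}$$
Let $A_1,A_2,A_3$ be independent blocks, and write $B_i=B_{W(A_i)}$ and $T_i=T_{W(A_i)}$. For each of the six ordered pairs $i\ne l$, consider two events:

- $\nu(A_i,A_l)>\bar\nu(A_i)+b/100$;
- $W(A_l)$ is tame, and more than $2b/100$ columns $x$ of $A_i$ satisfy $\|B_l^\top x\|_2>\theta$.

Each has probability at most $e^{-b/5000}$, by (4) and by Hoeffding's inequality respectively. It suffices to reach a contradiction when all three blocks are bad and none of these twelve events occurs.

Fix $i\ne l$. Since $\nu(A_i,A_l)\le3b/100$, diagonalizing $Q_{A_i}$ on $W(A_l)$ gives a subspace of $W(A_l)$ of codimension at most $3b/100$ on which
$$30\theta\,\|T_iu\|_2\le\|A_i^\top u\|_2.$$
Next, at most $2b/100$ rows of $A_i^\top B_l$ have norm above $\theta$. The other rows form a matrix of squared Frobenius norm at most $b\theta^2$, which has at most $b/100$ singular values above $10\theta$. Writing $u=B_lT_lu$, we obtain a second subspace of $W(A_l)$ of codimension at most $3b/100$ on which
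$$\|A_i^\top u\|_2\le10\theta\,\|T_lu\|_2.$$

Intersect these subspaces for the two indices $i\ne l$. The result is a subspace $W'_l\subset W(A_l)$, of dimension at least $q-0.12\,b$, such that
$$\|T_iu\|_2\le\tfrac13\|T_lu\|_2\qquad\text{for all }u\in W_l'\text{ and }i\ne l.$$

The sum $W_1'+W_2'+W_3'$ is direct. Indeed, if $u_1+u_2+u_3=0$ with $u_l\in W'_l$, then
$$\sum_i\|T_iu_i\|_2\le\sum_i\sum_{l\ne i}\|T_iu_l\|_2\le\tfrac23\sum_l\|T_lu_l\|_2.$$
Hence $T_lu_l=0$ and $u_l=B_lT_lu_l=0$ for each $l$.

All three subspaces lie in $Y$, so $3(q-0.12\,b)\le q+b$, that is, $q\le0.68\,b$. This contradicts $q\ge0.9\,b$ and proves (5).

**Step 3: summing over blocks.** If $j$ is not successful, then $W_0$ is not tame, or $X_{J_j}$ is bad, or the lower deviation in (4) occurs. After removing the conditioning, this has probability at most $\delta+4e^{-b/15000}$. By Markov's inequality, at least $K/2$ indices are successful with the probability stated in the lemma. We work on this event.

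For a successful $j$, the map $T$ is injective on $H_j$. Indeed, if $u\in H_j$ and $Tu=0$, then (3) makes $u$ orthogonal to all the $X_i$. Thus $u\in W_0$, where $T$ is injective.

Let $\Pi_j$ be the orthogonal projector of $\mathbb R^q$ onto $TH_j$, and define
$$Z_j=(T|_{H_j})^{-1}\Pi_j,\qquad Z=\sum_{j\text{ successful}}Z_j.$$
We have $Z_j^\top X_i=0$ for $i\notin J_j$, and $\|X_{J_j}^\top Z_j\|\le30\theta$ by (3). This proves assertions 1 and 2.

Finally, $TZ=\sum_j\Pi_j$ is symmetric, has eigenvalues in $[0,K]$, and has trace at least $Kb/200$. Its eigenvalues below $K/500$ contribute at most $1.1\,Kb/500$ to the trace. At least $b/400$ eigenvalues are therefore greater than or equal to $K/500\ge N/(1000b)$. ∎

### 2.4 Proof of Theorem 1

The width $r_t$ is continuous on the open set of full-rank matrices. The matrices violating the first inequality of the theorem therefore form an open set. By adding to $P$ an independent Gaussian matrix of vanishing variance and applying the portmanteau theorem, we may assume that the i.i.d. vectors have a density.

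Denote these vectors by $X_1,\dots,X_N\in\mathbb R^p$, so that $\{N,p\}=\{n,d\}$. Set
$$b=2000\,t,\qquad M=2t.$$
The bounds on $t$ give $10m\le b\le N/4$, $\ p/2\le N-b\le p$, and $t+\dim\ker P\le M$.

Choose $R$ with $\mathbb P(\|X_1\|_2>R)=\varepsilon_0$. By Hoeffding's inequality, $\|P\|_{\rm F}^2\ge\varepsilon_0NR^2/2$ with probability at least $1-e^{-cn}$. It is thus enough to prove that, with probability at least $1-Ce^{-ct}$,
$$r_t(P)\le CRt/n^{3/2}. \tag{6}$$

**I.i.d. columns ($p=n$, $N=d$).** Let $B_W$ be an orthonormal basis of $W$, and let $T_W=B_W^\top$. Then $\|B_W\|_{2,1}\le\sqrt{nq}$. By Lemma 3, we may apply Lemma 4 with $\theta=C_1R\sqrt{q/n}$ and $\delta\le Ce^{-cn}$.

Writing $P^+$ for the pseudo-inverse, put
$$V=\frac{P^\top Z}{30\theta},\qquad U=P^+B_{W_0}.$$
The rows of $V$ have norm at most one, and $\|PU\|\le1$. Moreover,
$$U^\top V=\frac{T_{W_0}(PP^+)Z}{30\theta},\qquad\operatorname{rank}(I_n-PP^+)\le m.$$
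By interlacing, $U^\top V$ has at least $5t-m\ge2M$ singular values greater than or equal to $d/(30000\,b\theta)$. Lemma 2 gives $r_t(P)\le Cb\theta/(d\sqrt t)$, which implies (6).

**I.i.d. rows ($p=d$, $N=n$).** Let $B_W$ be a Lewis basis of $W$ (Appendix A). Its nonzero rows $\beta_j^\top$ satisfy
$$\sum_j\frac{\beta_j\beta_j^\top}{\|\beta_j\|_2}=I_q.$$
Let $T_W$ have columns $\beta_j/\|\beta_j\|_2$, with a zero column when $\beta_j=0$. Then $T_WB_W=I_q$, and taking traces gives $\|B_W\|_{2,1}=q$. By Lemma 3, we may apply Lemma 4 with $\theta=C_1Rq/d$ and $\delta\le Ce^{-cn}$.

Put $V=T_{W_0}^\top$ and $U=Z$. The rows of $V$ have norm at most one, and $\|PU\|\le30\theta\sqrt{n/b}$. The matrix $U^\top V$ has at least $5t\ge 2M$ singular values greater than or equal to $n/(1000b)$. Lemma 2 gives $r_t(P)\le C\theta/\sqrt n$, which again implies (6). ∎

**Remark 5.** Suppose that the columns of $P$ are drawn uniformly without replacement from a fixed dataset with $D\ge2d$ features. This is sampling with replacement, conditioned on an event of probability at least $e^{-d^2/D}$. Theorem 1 therefore holds for every such dataset, with failure probability $Ce^{-ct+d^2/D}$.

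### 2.5 Gaussian data are optimal along the whole transition curve

Combined with classical estimates away from the threshold, Theorem 1 determines the best possible rate at every aspect ratio. Define
$$\Psi(n,d)=\begin{cases}\dfrac{(n-d+1)^2}{n^2d}&\text{if }d\le n,\\[2ex]\dfrac{(d-n+1)^2}{d^2n}\log\dfrac{ed}n&\text{if }d\ge n.\end{cases}$$

**Corollary 6.** *Let $d\le e^n$. Every i.i.d. matrix satisfies $\mathbb E\varrho(P)\le C\,\Psi(n,d)$. A matrix with independent standard Gaussian entries satisfies $\mathbb E\varrho(P)\ge c\,\Psi(n,d)$.*

*Proof.* We use facts (A1)–(A3) of Appendix A. If $m+1>10^{-4}n$, then $(m+1)/\max(n,d)\ge c$, and the upper bound follows from (A1). Otherwise (A1) gives $\varrho\le C/n$, and it remains to sum the tail bound of Theorem 1 over $t$.

For Gaussian $P$, the inequality $L_1^F\le C$ holds with probability arbitrarily close to one if $C$ is large enough, because $\log d\le n$. For $d\ge C_2n$, the lower bound then follows from (A2). For $d<C_2n$, combine (A3) with $r(P)\ge s_{\min}(P)/\sqrt d$. With probability bounded away from zero, this gives $\varrho\ge c(m+1)^2/(nd\max(n,d))$. ∎

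The logarithm for $d\gg n$, which is due to Gluskin, differs from the limit $1/n$ stated by Moucer et al. Their upper bound on $\mu_{1,L}^F$ exchanges a minimum over the sphere with a maximum, and so applies to the SDP relaxation rather than to $\mu_{1,L}^F$ itself. We do not use that bound.

## 3 Lower bounds for (regularized) matching pursuit

Theorem 1 concerns a convergence guarantee. We now show that the iterates themselves are slow, for three methods studied by Moucer et al., all started at zero.

*Regularized matching pursuit* sets $\alpha_{k+1}=\alpha_k+\Delta$, where $\Delta$ minimizes
$$\langle\nabla F(\alpha_k),\Delta\rangle+\frac{L_1^F}2\|\Delta\|_1^2+\lambda\|\alpha_k+\Delta\|_1.$$
*Matching pursuit* is the case $\lambda=0$. The *ultimate method* performs the same step in the variable $x=P\alpha\in\operatorname{Im}P$, with $\gamma_{\mathcal P}$ in place of $\|\cdot\|_1$. In all three cases we write $x_k=P\alpha_k$.

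**Lemma 7.** *For each of these methods and every $\lambda\ge0$,*
$$\gamma_{\mathcal P}(x_k)^2\le\frac{2kF(0)}{L_1^F}.$$

*Proof.* Write $L=L_1^F$, and let $|\cdot|$ be the norm used by the method. The step minimizes $\psi(\Delta)+\frac L2|\Delta|^2$, where $\psi$ is the linear term plus the change in the penalty. The function $\psi$ is convex and vanishes at zero. Comparing $\Delta$ with $s\Delta$ as $s\uparrow1$ gives $\psi(\Delta)\le-L|\Delta|^2$.

By smoothness, the penalized objective decreases by at least $\frac L2|\Delta|^2$. It is nonnegative and starts at $F(0)$, so the squared step lengths sum to at most $2F(0)/L$. The triangle and Cauchy–Schwarz inequalities conclude the proof. ∎

### 3.1 Worst-case labels

**Proposition 8.** *For every full-rank $P$, there is a unit vector $y\in\operatorname{Im}P$ such that each of the three methods satisfies*
$$F(\alpha_k)\ge F(0)/4\qquad\text{for all }k\le\frac1{4\varrho(P)}.$$

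*Proof.* Let $y$ attain the minimum defining $r(P)$, so that $F(0)=1/(2n)$. By Lemma 7,
$$\langle y,x_k\rangle\le r(P)\,\gamma_{\mathcal P}(x_k)\le\sqrt{k\varrho(P)}\le\tfrac12.$$
Hence $\|y-x_k\|_2\ge1/2$. ∎

For these labels, the optimal value of (1) is at most $\lambda\gamma_{\mathcal P}(y)\le\lambda/r(P)$. It is therefore at most $F(0)/8$ whenever $\lambda\le r(P)/(16n)$. For such $\lambda$, on the event of Theorem 1, a constant fraction of the optimality gap survives $cn^3/t^2$ iterations. This holds even for the ultimate method.

### 3.2 Noisy labels

The labels above depend on $P$. The higher widths in Theorem 1 show that ordinary label noise also excites slow directions.

**Proposition 9.** *Under the assumptions of Theorem 1, let $y=y_0+\sigma g$, where $\sigma>0$ and $g\sim\mathcal N(0,I_n)$ is independent of $(P,y_0)$. With probability at least $1-Ce^{-ct}$, either $P$ is rank deficient, or for all $\alpha\in\mathbb R^d$,*
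$$F(\alpha)-F_\star\le\frac{\sigma^2t}{32n}\quad\Longrightarrow\quad\|\alpha\|_1\ge\gamma_{\mathcal P}(P\alpha)\ge\frac{c\,\sigma n}{\sqrt{tL_1^F}}.$$
*In the latter case, each of the three methods needs at least $c\,\sigma^2n^2/(tF(0))$ iterations to reach this accuracy.*

*Proof.* Condition on $(P,y_0)$, with $P$ of full rank and satisfying the conclusion of Theorem 1. Then $r_t(P)\le Ct\sqrt{L_1^F}/n$. Define
$$\mathcal U=\{u\in\operatorname{Im}P:\ \|u\|_2=1,\ \|P^\top u\|_\infty\le r_t(P)\},\qquad h(z)=\max_{u\in\mathcal U}\langle u,z\rangle.$$
By the definition of $r_t$, the set $\mathcal U$ meets the kernel of every $t\times n$ matrix. Gordon's inequality (A4) therefore gives $\mathbb Eh(g)\ge\sqrt{t/2}$.

The function $h$ is a $1$-Lipschitz seminorm. By the symmetry of $g$, we have $\mathbb Eh(y)\ge\sigma\,\mathbb Eh(g)$. Gaussian concentration then yields $h(y)\ge\sigma\sqrt t/2$ with probability at least $1-e^{-t/50}$. On this event, for every $\alpha$,
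$$\frac{\sigma\sqrt t}2\le h(y-P\alpha)+h(P\alpha)\le\sqrt{2n(F(\alpha)-F_\star)}+r_t(P)\,\gamma_{\mathcal P}(P\alpha).$$
This proves the implication, and Lemma 7 gives the number of iterations. ∎

At a bounded signal-to-noise ratio, reaching accuracy $\epsilon\sigma^2$ thus takes at least of order $n/\epsilon$ iterations, for all $C(m+1)/n\le\epsilon\le c$. The sublinear behavior observed at $d\approx n$ is therefore present for every distribution.

## Conclusion and future works

Independence of the samples, or of the features, is enough to produce the transition phase of matching pursuit. At no aspect ratio does any law improve on the Gaussian rate by more than a constant factor. Regularized matching pursuit and the ultimate method share the slowdown when the penalty is small.

Two questions remain open here. We do not identify the best constant in Corollary 6. Also, for noisy labels we prove a lower bound of order $n^2/t$ iterations, against $n^3/t^2$ for worst-case labels, and we do not claim that the former is optimal.

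## References

- K. Ball. Shadows of convex bodies. *Trans. Amer. Math. Soc.*, 327, 1991.
- B. Carl and A. Pajor. Gelfand numbers of operators with values in a Hilbert space. *Invent. Math.*, 94, 1988.
- E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR Sbornik*, 64, 1989.
- Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.*, 1317, 1988.
- M. Gregoratti and D. Maran. Least singular value and condition number of a square random matrix with i.i.d. rows. arXiv:2004.06757, 2020.
- O. Guédon, F. Krahmer, C. Kümmerle, S. Mendelson and H. Rauhut. On the geometry of polytopes generated by heavy-tailed random vectors. *Commun. Contemp. Math.*, 24, 2022.
- D. Holzmüller. On the universality of the double descent peak in ridgeless regression. *ICLR*, 2021.
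- H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.
- J. M. Klusowski and J. W. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.
- D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 63, 1978.
- A. E. Litvak, A. Pajor, M. Rudelson and N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.*, 195, 2005.
- F. Locatello, A. Raj, S. P. Karimireddy, G. Rätsch, B. Schölkopf, S. Stich and M. Jaggi. On matching pursuit and coordinate descent. *ICML*, 2018.
- S. Mallat and Z. Zhang. Matching pursuits with time-frequency dictionaries. *IEEE Trans. Signal Process.*, 41, 1993.
- C. Moucer, A. B. Taylor and F. Bach. Geometry-dependent matching pursuit: a transition phase for convergence on linear regression and LASSO. arXiv:2403.03072, 2024.
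- J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.*, 50, 2022.
- A. Nemirovski, C. Roos and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Program.*, 86, 1999.
- J. Nutini, M. Schmidt, I. Laradji, M. Friedlander and H. Koepke. Coordinate descent converges faster with the Gauss–Southwell rule than random selection. *ICML*, 2015.
- A. R. Polavarapu and M. Fernandez V. Intermediate singular values of random matrices under second-moment and anti-concentration assumptions. arXiv:2608.30722, 2026.
- M. Rudelson and R. Vershynin. The least singular value of a random square matrix is $O(n^{-1/2})$. *C. R. Math.*, 346, 2008.
- M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.*, 62, 2009.
- K. Tatarko. An upper bound on the smallest singular value of a square random matrix. arXiv:1805.05018, 2018.
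- V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16, 1971.
- F. Wei. Upper bound for intermediate singular values of random matrices. *J. Math. Anal. Appl.*, 445, 2017.

## Appendix

| Appendix | Content |
|---|---|
| A | Classical results used in the proofs |
| B | Rounding semidefinite certificates (Lemma 2) |
| C | Generalization of vectors orthogonal to the data (Lemma 3) |

## A Mathematical tools

**Lewis bases** (Lewis, 1978). Every $q$-dimensional subspace of $\mathbb R^p$ is the image of a matrix $B\in\mathbb R^{p\times q}$ whose nonzero rows satisfy $\sum_j\beta_j\beta_j^\top/\|\beta_j\|_2=I_q$. To obtain one, minimize $\|B\|_{2,1}$ over the bases with $\det(B^\top B)=1$ and rescale. The minimizer can be chosen measurably in the subspace.

**Volumes.** For $A\in\mathbb R^{h\times d}$, let $D(A)$ be the sum of the absolute values of its $h\times h$ minors. The zonotope $A[-1,1]^d$ has volume $2^hD(A)$. Among parallel sections of a symmetric convex body, the central one has the largest volume (Brunn's theorem). A Euclidean ball of radius $\rho$ in $\mathbb R^M$ has volume at most $(\rho\sqrt{2\pi e/M})^M$.

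**Sign patterns.** For $v\le e'$, any $e'$ affine functions $f_i$ on a space of dimension at most $v$ produce at most $\sum_{i\le v}\binom{e'}i\le(e\,e'/v)^v$ distinct sets $\{i:f_i>0\}$.

**Polytopes and Gaussian matrices.** Below, $s_{\min}$ is the singular value of index $\min(n,d)$.

- **(A1)** (Carl and Pajor, 1988; Gluskin, 1989.) Every full-rank $P$ satisfies $\varrho(P)\le C\log(ed/v)/v$, where $v=\min(n,d)$.
- **(A2)** (Gluskin, 1989; see also Guédon et al., 2022.) There is an absolute constant $C_2$ such that a standard Gaussian $P$ with $d\ge C_2n$ satisfies $r(P)\ge c\sqrt{\log(ed/n)}$ with probability at least $1/2$.
- **(A3)** (Rudelson and Vershynin, 2009.) For a standard Gaussian $P$, with $N=\max(n,d)$ and any $\epsilon>0$,
$$\mathbb P\big(s_{\min}(P)\le\epsilon(m+1)/\sqrt N\big)\le(C\epsilon)^{m+1}+e^{-cN}.$$
- **(A4)** (Gordon, 1988.) Let $\mathcal U$ be a compact subset of the unit sphere of $\mathbb R^n$. For standard Gaussian $\Gamma\in\mathbb R^{t\times n}$ and $g\in\mathbb R^n$,
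$$\mathbb E\min_{u\in\mathcal U}\|\Gamma u\|_2\ge\frac t{\sqrt{t+1}}-\mathbb E\max_{u\in\mathcal U}\langle g,u\rangle.$$

## B Proof of Lemma 2

The argument bounds the volume of a zonotope from below, in the spirit of Ball (1991), and then passes to a section.

Let $E\subset\operatorname{Im}P$ have codimension $t$. The subspace $P^\top E$ has codimension $h=t+\dim\ker P\le M$ in $\mathbb R^d$. Write it as $\ker\Phi$, with $\Phi\in\mathbb R^{h\times d}$ of rank $h$. If $h=0$, empty determinants and zero-dimensional volumes are taken equal to one.

**Reduction to $M$ columns.** The span of the top $2M$ right singular vectors of $U^\top V$ contains an $M$-dimensional subspace $H$ on which $\Phi V$ vanishes. Let $O$ and $O'$ be orthonormal bases of $H$ and of $U^\top VH$. Set $\bar V=VO$ and $\bar U=UO'$. The rows of $\bar V$ have norm at most one, and
$$\Phi\bar V=0,\qquad|\det(\bar U^\top\bar V)|\ge a^M,\qquad\|P\bar U\|\le\|PU\|.$$

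**Comparison of minors.** Let $A=\begin{pmatrix}\Phi\\\bar U^\top\end{pmatrix}\in\mathbb R^{(h+M)\times d}$. For a set $I_0$ of $h$ indices, let $e_{I_0}$ be the matrix of the corresponding coordinate vectors. Then
$$A\,\begin{pmatrix}e_{I_0}&\bar V\end{pmatrix}=\begin{pmatrix}\Phi_{:,I_0}&0\\ *&\bar U^\top\bar V\end{pmatrix}.$$
The minor of $(e_{I_0}\ \ \bar V)$ on a set $I$ of $h+M$ rows vanishes unless $I\supset I_0$. In that case it equals $\pm\det\bar V_{I\setminus I_0,:}$, which has magnitude at most one by Hadamard's inequality. The Cauchy–Binet formula therefore gives
$$a^M|\det\Phi_{:,I_0}|\le\sum_{I\supset I_0,\ |I|=h+M}|\det A_{:,I}|.$$
Summing over $I_0$, we obtain
$$a^MD(\Phi)\le\binom{h+M}hD(A)\le4^MD(A).$$

**Passing to the section.** The zonotope $A[-1,1]^d$ has volume $2^{h+M}D(A)$. Its projection onto the first $h$ coordinates has volume $2^hD(\Phi)>0$. Its section above the origin is
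$$\mathcal Z=\{\bar U^\top v:\ \Phi v=0,\ \|v\|_\infty\le1\}.$$
By the theorems of Fubini and Brunn,
$$\operatorname{vol}(\mathcal Z)\ge2^MD(A)/D(\Phi)\ge(a/2)^M.$$
Since $2\sqrt{2\pi e}<9$, the set $\mathcal Z$ contains a point $\bar U^\top v$ of norm at least $a\sqrt M/9$.

Write $v=P^\top u$ with $u\in E$. Then $\|P^\top u\|_\infty\le1$ and $\|PU\|\,\|u\|_2\ge a\sqrt M/9$. As $E$ was arbitrary, the lemma follows. ∎

## C Proof of Lemma 3

We may assume that $p$ exceeds a large absolute constant. Let $\eta\in(0,\varepsilon_0/2)$ be an absolute constant to be chosen below, and put
$$s=\lceil\eta\ell\rceil\le\varepsilon_0\ell,\qquad\tau=R\sqrt{2\ell/s^3}\le CR/p.$$

### C.1 Single vectors

We first prove that, with probability at least $1-Ce^{-cp}$, every $u$ orthogonal to $X_1,\dots,X_\ell$ satisfies
$$\mathbb P_X\big(|\langle u,X\rangle|>2\tau\|u\|_1\big)\le10\varepsilon_0. \tag{7}$$
We use the double-sample method of Vapnik and Chervonenkis (1971). Draw further independent copies $X_{\ell+1},\dots,X_{2\ell}$. Let $\mathcal E$ be the event on which both of the following hold:

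- at most $3\varepsilon_0\ell$ of the $2\ell$ vectors have norm above $R$;
- some $u$ with $\|u\|_1=1$ is orthogonal to $X_1,\dots,X_\ell$ and satisfies $|\langle u,X_i\rangle|>2\tau$ for at least $9\varepsilon_0\ell$ indices $i>\ell$.

Two applications of Hoeffding's inequality show that (7) fails with probability at most $\mathbb P(\mathcal E)+2e^{-\varepsilon_0^2\ell}$.

**Decomposition.** Let
$$\Sigma=\sum_{i\le2\ell,\ \|X_i\|_2\le R}X_iX_i^\top,$$
and let $Y$ be the span of $s$ leading eigenvectors, chosen as a function of $\Sigma$. Since $\operatorname{Tr}\Sigma\le2\ell R^2$, the eigenvalues of $\Sigma$ on $Y^\perp$ are at most $2\ell R^2/s$.

On $\mathcal E$, take $u$ as above and let $S$ index its $s$ largest coordinates in magnitude. Then $\|u_{S^c}\|_2^2\le1/s$. Let $u''$ be the projection of $u_{S^c}$ onto $Y^\perp$, and let $u'=u-u''$. We have
$$u'\in\mathbb R^S+Y,\qquad u''^\top\Sigma u''\le2\ell R^2/s^2=s\tau^2.$$
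Consequently, $|\langle u'',X_i\rangle|\le\tau$ for all but at most $3\varepsilon_0\ell+s\le4\varepsilon_0\ell$ exceptional indices.

Consider $I=\{i\le2\ell:|\langle u',X_i\rangle|>\tau\}$. This set contains no non-exceptional index $i\le\ell$. It contains every non-exceptional index with $|\langle u,X_i\rangle|>2\tau$. Hence
$$\#\{i\in I:i>\ell\}-\#\{i\in I:i\le\ell\}\ge5\varepsilon_0\ell. \tag{8}$$

**Counting.** For a given double sample, let $S$ range over the sets of size $s$ and $u'$ over $\mathbb R^S+Y$. For each $S$, the set $I$ is determined by $4\ell$ affine functions on a space of dimension at most $2s$. The number of possible sets $I$ is therefore at most
$$\binom ps\Big(\frac{2e\ell}s\Big)^{2s}\le\Big(\frac{2e\ell}s\Big)^{3s}.$$
This is at most $e^{\varepsilon_0^2\ell}$ when $\eta$ is small enough.

Now swap $X_i$ and $X_{\ell+i}$ with probability $1/2$, independently for each $i\le\ell$. This preserves the law of the double sample, leaves $\Sigma$ unchanged, and relabels the possible sets $I$. For each such set, the left side of (8) becomes a sum of $\ell$ independent symmetric variables in $[-1,1]$. Hoeffding's inequality and a union bound give
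$$\mathbb P(\mathcal E)\le\exp\big(\varepsilon_0^2\ell-25\varepsilon_0^2\ell/2\big).$$
This proves (7).

### C.2 Matrices

Assume that (7) holds. Let $B$ be as in the lemma, let $\beta=\|B\|_{2,1}$, and let $g$ be a standard Gaussian vector.

Since $\mathbb E\|Bg\|_1\le\beta$, we have $\|Bg\|_1\le4\beta$ with probability at least $3/4$. For fixed $x$, we also have $|\langle Bg,x\rangle|\ge\|B^\top x\|_2/2$ with probability at least $0.6$. Thus, if $\|B^\top x\|_2>16\tau\beta$,
$$\mathbb P_g\big(|\langle Bg,x\rangle|>2\tau\|Bg\|_1\big)\ge\frac13.$$
Every vector $Bg$ is orthogonal to $X_1,\dots,X_\ell$, so (7) applies to it. By Fubini's theorem,
$$\mathbb P_X\big(\|B^\top X\|_2>16\tau\beta\big)\le30\varepsilon_0=\frac1{100}.$$
Since $16\tau\le C_1R/p$ for an absolute constant $C_1$, the lemma follows. ∎
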